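# A TELESCOPING PROOF OF BLOCK STATIONARITY FOR THE HETEROGENEOUS MULTISCALE MULTIVARIATE AUTOREGRESSIVE MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The HM-MVAR model of Spaziani, Girardeau, Bethus and Reynaud-Bouret describes the joint evolution of spike trains and brain rhythms. Their existence theorem provides a block stationary, $\tau$-weakly dependent solution when the interactions are summable and small enough and the spiking probabilities stay in $[0,1]$. We give a short, self-contained proof. The solution is written as a telescoping series, and one induction on time yields its convergence, its weak dependence and its moments. The proof uses no block recursion, truncation of the memory or fixed point theorem. It also works under a weaker spectral radius condition, and gives moments of every order without bounded masks in the wavelet equations. We also prove their Lasso oracle inequality directly, for bounded dictionaries and on the same restricted eigenvalue event.

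*MSC2020 subject classifications:* Primary 60G10, 62M10; secondary 62J07.

*Keywords and phrases:* Autoregressive process, Hawkes process, weak dependence, renewal equation, Lasso.

## 1. Introduction

Electrodes implanted in the brain return two kinds of signals. Spike trains are binary and record when individual neurons fire. Local field potentials (LFPs) are real valued, and their wavelet coefficients measure rhythms, each on its own time grid. Spaziani, Girardeau, Bethus and Reynaud-Bouret [14] introduced the HM-MVAR model to describe directed interactions between all these signals. The model has infinite memory, so its existence on the whole time axis needs a proof. This is their Theorem 3.2, which is our main subject.

The route taken in [14] is to compose $2^J$ one-step maps into a map on blocks, to bound its moments and Lipschitz coefficients (Lemmas 3.3 and 3.4 there), and to apply a theorem of Doukhan and Wintenberger [7]. That theorem carries much of the work. Its proof builds a stationary chain for each finite memory length, lets this length grow, and obtains weak dependence by coupling the truncated chains.

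For periodic autoregressions, Khabou, Cohen and Veraart [10, Theorem 3.4] prove existence and weak dependence under a spectral radius condition. Their result could replace [7] here, but it also goes through finite memory approximations, which are handled with companion matrices.

A second family of proofs uses Picard iteration. It has been applied to Hawkes processes [1], to random fields [6] and, by Leblanc [12], to a continuous time analogue of HM-MVAR. The iteration gives existence, and further arguments are then needed for the loss of memory. In [12], exponential moments come from a cluster representation.

The ideas closest to ours are two older ones. Starting a recursion further and further in the past is the classical backward iteration of random maps [5]. Bounding the effect of a single perturbation by a renewal recursion is the way Wu [15] and Chen and Wu [2] control dependence in autoregressions of infinite order. We claim neither idea. We apply the renewal bound to two HM-MVAR processes started from rest at consecutive times, and read the theorem off the resulting series. Our purpose is to:

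- Prove all of Theorem 3.2 of [14] from one induction on finite sums, followed by one passage to the limit.
- Obtain from the same lines the spectral radius condition, a rate of weak dependence, and all moments for unbounded masks, a point left open in [14].
- Give a direct proof of the other theorem of [14], the oracle inequality (Theorem 4.8), including the probability of the event on which the weights dominate the noise.

Section 2 recalls the model. Section 3 deals with existence, and Section 4, which is independent of it, with estimation. The proofs follow the conclusion. They use only elementary integration theory, and no result of the works cited above.

## 2. The HM-MVAR model

### 2.1. Notation

We write $a:b$ for the integers from $a$ to $b$, and set $L=2^J$. An index
$$i\in\mathcal I=(1:M)\ \cup\ (1:P\times 0:J)$$
is either a neuron $m$ or a rhythm $(p,j)$. Absolute values of vectors and inequalities between vectors are taken coordinate by coordinate, and $|\cdot|_1$ is the $\ell_1$ norm.

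For a neuron, $Y_t^i\in\{0,1\}$ indicates a spike at time $t\in\mathbb Z$, and we put $\delta^i(t)=1$. The coefficients of a rhythm appear along an arithmetic progression whose step divides $L$, and $\delta^i$ is the indicator of this progression. In that case $Y_t^i$ is the coefficient that appears at time $t$, or $0$ if there is none. Let $\mathcal F_t=\sigma(Y_u,\ u\le t)$.

A *mask* is a 1-Lipschitz function $\kappa:\mathbb R\to\mathbb R$ with $\kappa(0)=0$. The index $i'$ acts on $i$ through a finite set of masks $\mathbb K^i_{i'}$. If $i'$ is a neuron, this set contains only the identity. If $i'=(p,j)$, it is the dictionary $\mathbb K^S_{pj}$ or $\mathbb K^W_{pj}$ of [14], according to whether $i$ is a neuron or a rhythm, and it has at most $K$ elements. Given spontaneous values $\mu^i$ (written $\nu^m$ in [14] for neurons) and interaction functions $h^i_{i',\kappa}$, the drift of a path $y$ is
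$$\lambda^i_t(y)=\mu^i+\sum_{k\ge1}\ \sum_{i'\in\mathcal I}\ \sum_{\kappa\in\mathbb K^i_{i'}}h^i_{i',\kappa}(k)\,\kappa\big(y^{i'}_{t-k}\big).\tag{1}$$

### 2.2. The point process part

Each neuron $m$ obeys
$$\mathbb P(Y^m_t=1\mid\mathcal F_{t-1})=\lambda^m_t(Y).\tag{2}$$
For this to make sense, one assumes that
$$0\le\lambda^m_t(y)\le1\tag{3}$$
for all $m$ and $t$, and for all paths $y$ with binary spikes and with rhythms that vanish off their grids.

Condition (3) of [14] is introduced there to guarantee this property, and we read it in that sense. Its printed form needs a correction of signs. For a mask with values in $[\underline w,\bar w]$, a coefficient $h$ should contribute $\max(h\underline w,h\bar w)$ to the upper bound and $\min(h\underline w,h\bar w)$ to the lower bound. As printed, the condition allows $\mu^m=0$ with one small positive coefficient acting on clipped Gaussian noise, and then (2) has no solution. We use (3) only to identify the spiking probability once the process has been built.

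### 2.3. The wavelet part

Each rhythm $i$ obeys
$$Y^i_t=\delta^i(t)\big(\lambda^i_t(Y)+\varepsilon^i_t\big),\tag{4}$$
where the $\varepsilon^i_t$ are independent $\mathcal N(0,\sigma_i^2)$ variables and $\varepsilon_t$ is independent of $\mathcal F_{t-1}$. Since masks vanish at $0$, equations (2) and (4) are those of [14].

## 3. Existence of a block stationary solution

### 3.1. Block notation

The blocks of $Y$ are $X_b=(Y_{bL},\dots,Y_{(b+1)L-1})$ for $b\in\mathbb Z$. The process is *block stationary* if $(X_b)$ is stationary. Following [3, 7], for a $\sigma$-field $\mathcal M$ and an integrable vector $Z$, let
$$\tau(\mathcal M,Z)=\mathbb E\sup_f\Big|\int f\,d\mathbb P_{Z\mid\mathcal M}-\mathbb Ef(Z)\Big|,$$
where $f$ ranges over the 1-Lipschitz functions for $|\cdot|_1$. For $r\ge1$, let
$$\tau(r)=\sup_{l\ge1}\ \sup_{b_0+r\le b_1<\dots<b_l}\ \frac1l\,\tau\big(\sigma(X_b,\ b\le b_0),\,(X_{b_1},\dots,X_{b_l})\big).$$
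The process is *block $\tau$-weakly dependent* if $\tau(r)\to0$.

Let $H^S(k)$ and $H^W(k)$ be the matrices of the $h^i_{i',\kappa}(k)$. Their columns are the pairs $(i',\kappa)$, and their rows are respectively the neurons and the rhythms. With $\|H\|_{1,\infty}=\sum_i\max_j|H_{ij}|$, the constants of [14] are, for $b\ge 1$,
$$e_b=(K\vee1)\Big(\max_{k\in I_b}\|H^S(k)\|_{1,\infty}+\max_{k\in I_b}\|H^W(k)\|_{1,\infty}\Big),\qquad I_b=(b-1)L+1:(b+1)L-1,$$
and $d$, given by the same formula with $1:L-1$ in place of $I_b$ (so $d=0$ if $L=1$). The assumption of [14] is
$$\sum_{b\ge1}e_b<\frac{d}{(1+d)^L-1}\quad\text{if }d>0,\qquad\sum_{b\ge1}e_b<\frac1L\quad\text{if }d=0.\tag{5}$$
We work instead with the nonnegative $\mathcal I\times\mathcal I$ matrices
$$A(k)_{ii'}=\sum_{\kappa\in\mathbb K^i_{i'}}|h^i_{i',\kappa}(k)|,\qquad A=\sum_{k\ge1}A(k).$$

### 3.2. Recursion formulas

As in [14], let the $U^m_t$ be independent uniform variables on $[0,1]$, independent of the noises. The innovations $\xi_t=(U_t,\varepsilon_t)$ are i.i.d. Put
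$$g^i_t(y)=\begin{cases}\mathbb 1_{U^i_t\le\lambda^i_t(y)}&\text{for a neuron,}\\ \delta^i(t)\big(\lambda^i_t(y)+\varepsilon^i_t\big)&\text{for a rhythm,}\end{cases}\qquad \beta^i_t=\begin{cases}1&\text{for a neuron,}\\|\mu^i+\varepsilon^i_t|&\text{for a rhythm,}\end{cases}$$
and $\bar\beta=\mathbb E\beta_0$.

Suppose that $A$ is finite. Let $Z$ and $Z'$ be processes that are adapted to the innovations and bounded in $L^1$ before time $t$. Their drifts at time $t$ converge absolutely almost surely, and
$$|g_t(Z)|\le\beta_t+\sum_{k\ge1}A(k)\,|Z_{t-k}|,\tag{6}$$
$$\mathbb E|g_t(Z)-g_t(Z')|\le\sum_{k\ge1}A(k)\,\mathbb E|Z_{t-k}-Z'_{t-k}|.\tag{7}$$
Both follow from (1), because masks are 1-Lipschitz and vanish at $0$. For a neuron, (7) also uses that $U^i_t$ is independent of the two drifts, and that $\mathbb E|\mathbb 1_{U\le a}-\mathbb 1_{U\le a'}|\le|a-a'|$ for all real $a,a'$.

The *process started from rest at time $s$* is defined by a recursion that involves only finite sums:
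$$Y^{[s]}_t=0\quad(t<s),\qquad Y^{[s]}_t=g_t(Y^{[s]})\quad(t\ge s).$$
We compare it with the renewal sequence
$$R(0)=\mathrm{Id},\qquad R(n)=\sum_{k=1}^nA(k)R(n-k)\quad(n\ge1).\tag{8}$$
The matrix $R(n)$ is the sum of all products $A(k_1)\cdots A(k_l)$ with $k_1+\dots+k_l=n$. Hence, if $A$ has spectral radius less than 1,
$$\sum_{n\ge0}R(n)=\sum_{l\ge0}A^l=(\mathrm{Id}-A)^{-1}.\tag{9}$$

### 3.3. Block stationarity

**Theorem 3.1.** *Assume (5) or, more generally, that $A$ is finite with spectral radius less than 1. Then the series*
$$Y_t=\sum_{s\le t}\big(Y^{[s]}_t-Y^{[s+1]}_t\big)\tag{10}$$
*converges almost surely and in $L^1$, and $Y_t=g_t(Y)$ almost surely for all $t$. The process $Y$ is block stationary, has moments of every order, and is block $\tau$-weakly dependent, with*
$$\tau(r)\le2L\sum_{n>(r-1)L}|R(n)\bar\beta|_1 .$$
*If (3) holds, then $Y$ solves (2) and (4).*

This contains Theorem 3.2 of [14], where moments beyond the first require the masks of $\mathbb K^W_{pj}$ to be bounded. The obstacle pointed out there is that the spike update is not Lipschitz in $L^2$. We avoid it because differences are only estimated in $L^1$, while the size of the process is bounded path by path.

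Without rhythms, the spectral condition is the usual one for Hawkes processes [1]. It also shows that (5) is not necessary, whatever $J$ is. Indeed, a single coefficient equal to 1, from a neuron to a rhythm at lag 1, gives $A^2=0$ and $e_1\ge1$.

The proof rests on two lemmas. The first removes the blocks from the assumption, and the second is the induction.

**Lemma 3.2.** *Under (5), $A$ is finite and has spectral radius less than 1.*

**Lemma 3.3.** *If $A$ is finite, then for all $s\le t$,*
$$|Y^{[s]}_t|\le\sum_{u=s}^tR(t-u)\beta_u\qquad\text{and}\qquad\mathbb E\big|Y^{[s]}_t-Y^{[s+1]}_t\big|\le R(t-s)\bar\beta .$$

## 4. Sparse estimation by the Lasso

### 4.1. Dictionary and contrast

Let $Y$ be any solution of (2) and (4), stationary or not, with positive noise variances. Fix $i\in\mathcal I$, a horizon $T=NL-1\ge2$, and a finite dictionary $\Phi$ of bounded, nonzero functions of the past. We identify $\phi\in\Phi$ with the vector whose coordinates are $\phi_t=\phi((Y_u)_{u<t})\,\delta^i(t)$ for $t\in0:T$, and we use the Euclidean structure of $\mathbb R^{0:T}$. Put
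$$f_t=\mathbb E(Y^i_t\mid\mathcal F_{t-1}),\qquad f_a=\sum_{\phi\in\Phi}a_\phi\phi,\qquad M^\phi=\langle\phi,Y^i-f\rangle .$$
The Gram matrix $G$ is defined by $a^\top Ga=\|f_a\|^2$. It therefore includes the factor $\delta^i(t)$, as the contrast of [14] requires. Given weights $w_\phi>0$ and $\gamma>0$, the estimator is any
$$\hat a\in\arg\min_{a\in\mathbb R^\Phi}\Big\{\|f_a\|^2-2\langle f_a,Y^i\rangle+\gamma\sum_\phi w_\phi|a_\phi|\Big\}.$$

### 4.2. Minimal weights

Fix $\alpha\in(0,1)$ and $\epsilon,\eta>0$, and write $q=1+\epsilon$. The minimal weights of [14] are as follows. For a neuron, let $\hat V^\phi=\sum_t\phi_t^2Y^i_t$ and
$$d_\phi=\sqrt{3q\hat V^\phi x}+\Big(\frac13+\sqrt{6q}\Big)\|\phi\|_\infty x,\qquad x=\log\Big[\frac{4\#\Phi}{\alpha}\Big(1+\frac{\log T}{\log q}\Big)\Big].$$
For a rhythm, let $V^\phi=\sigma_i^2\sum_t\phi_t^2$, $\Lambda=\log(1+(T+1)/\eta)$ and
$$d_\phi=\sqrt{2q\big(V^\phi+\eta\sigma_i^2\|\phi\|_\infty^2\big)x},\qquad x=\log\Big[\frac{\#\Phi}{\alpha}\Big(1+\frac{\Lambda}{\log q}\Big)\Big].$$
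The explicit weights (9) and (10) of [14] are upper bounds of these for $\epsilon=\eta=1/2$, and everything below applies to them too.

**Lemma 4.1.** *In both cases, the event $\Omega^\alpha=\{|M^\phi|\le d_\phi\text{ for all }\phi\in\Phi\}$ has probability at least $1-\alpha$.*

For spikes, the inequality of [14] is modelled on [9], where a Bernstein inequality is combined with a second estimate that replaces the bracket by an observable quantity. We use one supermartingale that already contains $\hat V^\phi$, through a logarithmic inequality of the kind used in [8]. For rhythms we use Gaussian mixing [4], which treats both signs of $M^\phi$ together.

### 4.3. Oracle inequality

Let $S(a)$ be the support of $a$. The matrix $G/N$ satisfies $\mathbf{RE}(\kappa_0,c,s)$, with $\kappa_0>0$, if $\|f_z\|^2\ge N\kappa_0\sum_{\phi\in S}z_\phi^2$ whenever $\#S\le s$ and $|z_{S^c}|_1\le c|z_S|_1$.

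**Theorem 4.2.** *In the setting of Section 4.1, let $\gamma>2$ and $w_\phi\ge d_\phi$ for all $\phi$, and put*
$$c=\frac{\gamma+2}{\gamma-2}\cdot\frac{\max_\phi w_\phi}{\min_\phi w_\phi},\qquad D(a)=\frac1{N\kappa_0}\sum_{\phi\in S(a)}w_\phi^2 .$$
*On the event where $\Omega^\alpha$ holds and $G/N$ satisfies $\mathbf{RE}(\kappa_0,c,s)$,*
$$\|f_{\hat a}-f\|^2\le\inf_{\#S(a)\le s}\Big\{\|f_a-f\|^2+\frac{(\gamma+2)^2}{4}D(a)\Big\}.$$
*If moreover $f=f_{a^*}$ with $\#S(a^*)\le s$, then on the same event*
$$|\hat a-a^*|_1\le\frac{\gamma^2}{2(\gamma-2)}\cdot\frac{D(a^*)}{\min_\phi w_\phi}.$$

This is Theorem 4.8 of [14], with $\gamma^2/2$ in place of the larger constant $\gamma(\gamma+2)$ in the second bound. Its deterministic part is the known convexity argument for sharp oracle inequalities [11, 13], which we include for completeness.

## 5. Conclusion

Under the spectral condition, a process started one step earlier differs from the next one by an amount whose expectation is summable in time. Summing these differences constructs the block stationary solution, and the tail of the same sum bounds its dependence on the past. The multiscale structure matters only through $0\le\delta^i\le1$ and the periodicity of $\delta^i$. The spectral condition is still only sufficient, since it ignores the signs of the interactions and the sparsity of the time grids. As in [14], the restricted eigenvalue property remains an assumption.

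## Supplementary material: proofs

### A. Proofs for Section 3

**Proof of Lemma 3.2.** Since $(1+d)^L\ge1+Ld$, condition (5) gives $L\sum_be_b<1$. Every column sum of $A(k)$ is at most $(K\vee1)(\|H^S(k)\|_{1,\infty}+\|H^W(k)\|_{1,\infty})$. This is at most $e_b$ for each of the $L$ lags $k\in(b-1)L+1:bL$. So every column sum of $A$ is at most $L\sum_be_b<1$, and so is its spectral radius. ∎

**Proof of Lemma 3.3.** We use induction on $t$. At $t=s$ we have $|Y^{[s]}_s|\le\beta_s$ and $Y^{[s+1]}_s=0$, which gives both bounds. For $t>s$, (6) and (8) give
$$|Y^{[s]}_t|\le\beta_t+\sum_{k=1}^{t-s}A(k)\sum_{u=s}^{t-k}R(t-k-u)\beta_u=\sum_{u=s}^tR(t-u)\beta_u .$$
In particular, all the variables $Y^{[s]}_t$ are integrable. Both $Y^{[s]}$ and $Y^{[s+1]}$ are updated by $g_t$ when $t>s$, so (7) and (8) give
$$\mathbb E\big|Y^{[s]}_t-Y^{[s+1]}_t\big|\le\sum_{k=1}^{t-s}A(k)R(t-s-k)\bar\beta=R(t-s)\bar\beta .\qquad∎$$

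**Proof of Theorem 3.1.** By Lemma 3.2, (9) holds. By Lemma 3.3, the series (10) then converges absolutely, almost surely and in $L^1$. Its partial sums are the $Y^{[s]}_t$, so $Y$ is adapted to the innovations and, for all $s$ and $t$,
$$|Y_t|\le\sum_{n\ge0}R(n)\beta_{t-n},\qquad\mathbb E\big|Y_t-Y^{[s]}_t\big|\le\sum_{n\ge0,\ n>t-s}R(n)\bar\beta .\tag{11}$$

*Moments.* The $\beta_t$ are identically distributed and have moments of every order. By the first bound in (11), (9) and Minkowski's inequality, $Y$ is bounded in every $L^p$ with $1\le p<\infty$.

*Equations.* For $s\le t$, (7) gives
$$\mathbb E\big|g_t(Y)-Y^{[s]}_t\big|\le\sum_{k\ge1}A(k)\,\mathbb E\big|Y_{t-k}-Y^{[s]}_{t-k}\big|.$$
By (11), each expectation on the right is at most $(\mathrm{Id}-A)^{-1}\bar\beta$ and tends to $0$ as $s\to-\infty$. Dominated convergence yields $Y_t=g_t(Y)$, which contains (4). Moreover, $\lambda_t(Y)$ is $\mathcal F_{t-1}$-measurable and $\xi_t$ is independent of $\mathcal F_{t-1}$. So (2) holds under (3).

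*Stationarity.* The $\delta^i$ are $L$-periodic. Shifting the innovations by $L$ therefore turns $Y^{[s]}_t$ into $Y^{[s+L]}_{t+L}$, and hence $Y_t$ into $Y_{t+L}$. This shift preserves their law, so $(X_b)$ is stationary.

*Weak dependence.* Let $b_0+r\le b_1<\dots<b_l$, $\mathcal M=\sigma(X_b,\ b\le b_0)$ and $Z=(X_{b_1},\dots,X_{b_l})$. Let $Z'$ consist of the same blocks of $Y^{[s]}$, with $s=(b_0+1)L$. It is a function of $(\xi_t)_{t\ge s}$, so it is independent of $\mathcal M$. Using a regular conditional law of $(Z,Z')$, we get almost surely, for all 1-Lipschitz $f$,
$$\big|\mathbb E(f(Z)\mid\mathcal M)-\mathbb Ef(Z)\big|\le\mathbb E\big(|Z-Z'|_1\mid\mathcal M\big)+\mathbb E|Z-Z'|_1 .$$
Thus $\tau(\mathcal M,Z)\le2\,\mathbb E|Z-Z'|_1$. Each of the $lL$ times $t$ in these blocks satisfies $t-s\ge(r-1)L$, so (11) gives the stated bound on $\tau(r)$. It tends to $0$ by (9). ∎

### B. Proofs for Section 4

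**Proof of Lemma 4.1.** It suffices to show that $\mathbb P(|M^\phi|>d_\phi)\le\alpha/\#\Phi$ for each $\phi$. By homogeneity we take $\|\phi\|_\infty=1$, and $\sigma_i=1$ for a rhythm. Then $\hat V^\phi$ and $V^\phi$ are at most $T+1$.

*Neurons.* For $|\theta|<1$,
$$\mathbb E\big[(1+\theta\phi_t)^{Y^i_t}\mid\mathcal F_{t-1}\big]=1+\theta\phi_tf_t\le \mathrm e^{\theta\phi_tf_t}.$$
Hence $\prod_t(1+\theta\phi_t)^{Y^i_t}\mathrm e^{-\theta\phi_tf_t}$ has mean at most 1. Since $\log(1+z)\ge z-z^2/(2(1-|z|))$ for $|z|<1$,
$$\mathbb E\exp\Big(\theta M^\phi-\frac{\theta^2\hat V^\phi}{2(1-|\theta|)}\Big)\le1 .$$
For $v>0$, Markov's inequality with $\theta=\pm(1+\sqrt{v/(2x)})^{-1}$ gives
$$\mathbb P\big(\hat V^\phi\le v,\ |M^\phi|>x+\sqrt{2vx}\big)\le2\mathrm e^{-x}.$$
Apply this to $v=\frac32q^n$ for $1\le n\le\lceil\log T/\log q\rceil$. The largest of these values is at least $\frac32T\ge T+1$. The first one that is at least $\hat V^\phi$ is at most $q\max(\hat V^\phi,\frac32)$. So, outside an event of probability at most $\alpha/(2\#\Phi)$,
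$$|M^\phi|\le x+\sqrt{2q\hat V^\phi x}+\sqrt{3qx}\le d_\phi .$$
The last step uses $x\ge1$ and $\sqrt6-\sqrt3>2/3$.

*Rhythms.* By successive conditioning, $\mathbb E\exp(\theta M^\phi-\theta^2V^\phi/2)=1$ for all real $\theta$. Integrating against $\mathrm e^{-v\theta^2/2}d\theta$ gives, for $v>0$,
$$\mathbb E\Big[(V^\phi+v)^{-1/2}\exp\frac{(M^\phi)^2}{2(V^\phi+v)}\Big]=v^{-1/2}.$$
Let $B=V^\phi+\eta\in[\eta,\eta\mathrm e^\Lambda]$ and $Z_q=\exp((M^\phi)^2/(2qB))$. Take first $v=\eta$, and then $v=(q-1)y$ with $y>0$, for which $V^\phi+v\le qB$ on $\{B\ge y\}$. We obtain
$$\mathbb E\frac{Z_q}{\sqrt B}\le\frac1{\sqrt\eta},\qquad\mathbb E\frac{Z_q\mathbb 1_{B\ge y}}{\sqrt B}\le\sqrt{\frac q{(q-1)y}} .$$
Since $\sqrt B=\sqrt\eta+\int_\eta^{\eta\mathrm e^\Lambda}\mathbb 1_{B\ge y}\,dy/(2\sqrt y)$, it follows that $\mathbb EZ_q\le1+\frac\Lambda2\sqrt{q/(q-1)}$.

If $q\le\mathrm e$, this is at most $1+\Lambda/\log q$, because $\sqrt q\le2$ and $\log q\le\sqrt{\log q}\le\sqrt{q-1}$. If $q>\mathrm e$, Jensen's inequality applied to $Z_q=Z_{\mathrm e}^{\mathrm e/q}$ gives the same bound:
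$$\mathbb EZ_q\le(1+\Lambda)^{\mathrm e/q}\le1+\mathrm e\Lambda/q\le1+\Lambda/\log q .$$
By Markov's inequality, $\mathbb P(|M^\phi|>d_\phi)=\mathbb P(Z_q>\mathrm e^x)\le\alpha/\#\Phi$. ∎

**Proof of Theorem 4.2.** Fix $a$ whose support $S$ has at most $s$ elements. Put $z=\hat a-a$, $u=\sum_{\phi\in S}w_\phi|z_\phi|$ and $v=\sum_{\phi\notin S}w_\phi|z_\phi|$. Compare the criterion at $\hat a$ and at $\hat a-\theta z$, use the convexity of the penalty, and let $\theta\downarrow0$. This gives
$$2\langle f_{\hat a}-Y^i,f_z\rangle\le\gamma\sum_\phi w_\phi(|a_\phi|-|\hat a_\phi|)\le\gamma(u-v).$$
On $\Omega^\alpha$ we also have $2\langle Y^i-f,f_z\rangle\le2(u+v)$. Adding the two inequalities,
$$\|f_{\hat a}-f\|^2-\|f_a-f\|^2+\|f_z\|^2=2\langle f_{\hat a}-f,f_z\rangle\le(\gamma+2)u-(\gamma-2)v.\tag{12}$$
If the right side is negative, the first claim holds for $a$. Otherwise $|z_{S^c}|_1\le c|z_S|_1$, so the Cauchy–Schwarz inequality and $\mathbf{RE}(\kappa_0,c,s)$ give $u\le\sqrt{D(a)}\,\|f_z\|$. Then $(\gamma+2)u\le\|f_z\|^2+(\gamma+2)^2D(a)/4$, and the first claim follows from (12).

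For $a=a^*$, the left side of (12) equals $2\|f_z\|^2\ge0$, so the bound on $u$ applies. Therefore
$$(\gamma-2)(u+v)\le2\gamma u-2\|f_z\|^2\le\gamma^2D(a^*)/2 .$$
The second claim follows because $u+v\ge|z|_1\min_\phi w_\phi$. ∎
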